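# Minimax Rates for Repartitioning in Distributed Tuplewise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a risk is an average over pairs of data points spread across a cluster, only pairs stored on the same machine can be evaluated. Repartitioning exposes new pairs, at a high cost. For estimation its effect is known: the excess variance is inversely proportional to the number $T$ of partitions. We show that convex empirical risk minimization obeys a different law. With two samples of size $n$ and $N$ workers, the minimax error from one partition is $N^{1/4}n^{-3/4}$ up to a logarithmic factor, even with unlimited computation. A second partition reduces it by a polynomial factor. After $O(\log\log n)$ partitions the minimax error is of order $\sqrt{N/T}/n$, as if the available pairs had been drawn independently. Distributed stochastic gradient descent attains this last rate, which answers an open question of Vogel, Bellet, Clémençon, Jelassi and Papa. No preset choice of step sizes, momentum or averaging avoids a doubly logarithmic number of partitions.

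## 1 Introduction

Ranking, metric learning and embedding are commonly posed as the minimization of a $U$-statistic, that is, an average of losses over all pairs of observations. Such risks fit poorly into data-parallel systems, because most pairs straddle two machines. Vogel et al. [1] proposed to compute on local pairs and to reshuffle the data from time to time. They obtained the exact variance of the resulting estimators. For learning, they proposed a stochastic gradient descent (SGD) algorithm and left its convergence rate open. The obstacle they identified is that the objective changes at every repartition.

This paper addresses the underlying question: how accurately can a convex pairwise risk be minimized with a given number of partitions, by any method? Let the samples have sizes $n\ge m$, let there be $N$ workers, and put $s=m/N$. A balanced partition exposes $ns$ pairs, so the variance formula of [1] suggests an error of order $(nsT)^{-1/2}$ after $T$ partitions.

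We prove that this prediction is wrong by a polynomial factor for one partition, and that it becomes correct after doubly logarithmically many. The table gives our rates for unit Lipschitz constant and radius. The first two rows omit a logarithmic factor.

| Partitions | Achievable error | Matching lower bound holds for |
|---|---|---|
| $T=1$ | $n^{-1/2}s^{-1/4}$ | all procedures |
| $T\le\log_2\log_2 s$ | $(ns)^{-1/2}\,s^{2^{-T-1}}$ | gradient methods with preset coefficients |
| $2\lceil\log_2\log_2 n\rceil\le T\le N/4$ | $(nsT)^{-1/2}$ | all procedures |

We also determine the one-partition rate at every level of smoothness. None of the upper bounds depends on the dimension.

The loss at $T=1$ is specific to tuplewise problems. Every worker can find a good solution for its own points, but these solutions may disagree on pairs that no worker sees. Our lower bound turns this into a synchronization problem with one hidden phase per worker. Our matching algorithm averages over finer partitions, so that its output depends little on where any one point is stored.

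Section 2 gives the setting and reviews earlier work. Section 3 presents the minimax results, Section 4 treats SGD, and Section 5 states what remains open. All proofs are in the supplementary material.

## 2 Background

We first recall pairwise risks and repartitioning, then discuss related work, and finally define the procedures that we compare. Throughout, $c$ and $C$ denote positive universal constants.

### 2.1 Pairwise Risks and Repartitioning

Fix samples $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$ with $n\ge m$. We call their elements *rows* and *columns*. Write $f_{kl}(\theta)=h(X_k,Z_l;\theta)$ for the loss of a model $\theta\in\mathbb R^q$ on a pair. As in [1, Section 4], the objective is the complete $U$-statistic
$$U(\theta)=\frac1{nm}\sum_{k=1}^n\sum_{l=1}^m f_{kl}(\theta).$$
Each $f_{kl}$ is convex, $G$-Lipschitz and $\beta$-smooth on $\mathbb R^q$, where $\beta=\infty$ means that no smoothness is assumed. We are given a closed convex set $\Theta$ and a point $\theta_0\in\Theta$ within distance $R$ of a minimizer $\theta^*$ of $U$ over $\Theta$. Put $U^*=U(\theta^*)$.

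We assume that $N\ge4$ divides $n$ and $m$, and write $s=m/N$. *Proportional sampling without replacement* (prop-SWOR) gives each worker $n/N$ rows and $s$ columns uniformly at random, independently in each round. We denote by $U^t$ the average of the $ns$ losses that are local in round $t$.

Given subgradients $g_{kl}\in\partial f_{kl}(\theta)$, let $g^0_{kl}$ be obtained by subtracting the row and column means and adding back the overall mean. This is the pairwise component of Hoeffding's decomposition [2]. Let $\sigma_0^2$ be an upper bound on $\frac1{nm}\sum_{k,l}\|g^0_{kl}\|^2$ over all $\theta\in\Theta$ and all choices of subgradients. The value $\sigma_0=G$ is always valid. At any fixed $\theta$, the local average of the $g_{kl}$ has root mean square error at most
$$v=\sigma_0\sqrt{2/(ns)}$$
(Lemma 1). This says nothing about a model that has been fitted to the partition.

### 2.2 Related Work

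On a single machine, sampling pairs independently is an effective way to minimize $U$ [3]. Estimation from blocks of data is studied in [1, 4], and its two-party communication complexity in [5]. Colin et al. [6] analyze gossip algorithms for pairwise objectives, in which observations move at every iteration. Cho et al. [7] compare the minimizers of mini-batch and full contrastive losses. To our knowledge, no minimax rate in terms of the number of partitions was known.

Taking many steps on one batch is also the subject of minibatch-prox [8] and data echoing [9]. Those analyses rest on stability with respect to independent examples. Counting each row as such an example would give $GR/\sqrt{nT}$, which is larger than our rate by a factor $\sqrt s$. Moreover, with independent examples and unlimited computation, one batch already attains the optimal rate for its size.

We borrow several ideas. Iterative localization is due to Feldman, Koren and Talwar [10]. Doubly exponential schedules appear in batched bandits [11]. Our comparison of two gradient trajectories follows [12, 13]. The stabilizing effect of bagging is studied in [14], and our hard instance is a form of angular synchronization [15].

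### 2.3 A Model of Distributed Processing

**Definition 1** ($T$-partition procedure). In each of $T$ rounds, the procedure assigns every point to one worker, with at most $2n/N$ rows and $2s$ columns per worker. The assignment may be random and may depend on the past. The procedure then learns the entire function $f_{kl}$ for every pair placed on a common worker. Finally, it outputs $\widehat\theta\in\Theta$.

The initial placement counts as a round. Data points are opaque, in the sense that they are accessed only through the losses. Computation, memory and the exchange of what has been learned are free. The estimators and the SGD algorithm of [1], run with prop-SWOR, fit this model. The minimax error is
$$\mathcal E_T=\inf_{\widehat\theta}\ \sup\ \mathbb E\big[U(\widehat\theta)-U^*\big],$$
where the supremum is over all problems with parameters $(G,R,\beta)$, in all dimensions.

## 3 Distributed Tuplewise Risk Minimization

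### 3.1 Naive Strategies

SGD on $P$ independent uniform pairs has error $O(GR/\sqrt P)$, but nearly every pair requires moving a point.

At the other extreme, one can keep a single partition and minimize $U^1$ with a quadratic penalty. For a convex function $F$, write
$$\operatorname{prox}_{\eta F}(y)=\arg\min_{\theta\in\Theta}\Big\{F(\theta)+\frac{\|\theta-y\|^2}{2\eta}\Big\}.$$
The point $\operatorname{prox}_{\eta U^1}(\theta_0)$ is within $\eta v$ of $\operatorname{prox}_{\eta U}(\theta_0)$ in root mean square (Lemmas 1 and 2). Converting this distance into risk through the Lipschitz constant gives only $GR(ns)^{-1/4}$.

### 3.2 Proposed Approach

Our basic operation uses one partition, but treats it as a random grouping of smaller cells. Put
$$M=\lceil16\log(4nN)\rceil,\qquad L=NM,\qquad \Lambda=\mathbb Z_N\times\{1,\dots,M\},$$
and assume $s\ge M$. The *bagged proximal step* with center $y$ and parameter $\eta$ proceeds as follows.

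1. Split the columns uniformly at random into cells $(C_\alpha)_{\alpha\in\Lambda}$ of prescribed sizes $\lfloor m/L\rfloor$ or $\lceil m/L\rceil$. Give each row $k$ an independent uniform label $\ell_k\in\Lambda$.
2. Draw independent uniform shifts $u_1,\dots,u_M\in\mathbb Z_N$ and set $W(i,j)=i+u_j$. Send the cell $C_\alpha$ and the rows labeled $\alpha$ to worker $W(\alpha)$.
3. Define
$$F_\ell=\frac1n\sum_{k=1}^n\frac Lm\sum_{l\in C_{\ell_k}}f_{kl},\qquad \theta(\ell)=\operatorname{prox}_{\eta F_\ell}(y).$$
Output the average of $\theta(\ell')$ over all labelings $\ell'$ such that $W(\ell'_k)=W(\ell_k)$ for every $k$.

Step 3 uses local pairs only. In the very unlikely event that a worker would receive more than $2n/N$ rows, we output $\theta_0$ instead.

With $T$ partitions, we set $y_0=\theta_0$ and $y_t=\operatorname{prox}_{\eta_tU^t}(y_{t-1})$ for $t<T$. The last round is a bagged proximal step from $y_{T-1}$ with parameter $\eta_T$. The parameters $\eta_t$ are given in Appendix C.

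### 3.3 Analysis

Our first result determines what can be learned without repartitioning. Define
$$\Delta(s)=\frac{GR}{\sqrt{ns}}+\min\left\{\frac{GR}{\sqrt n\,s^{1/4}},\ \Big(\frac{\beta G^2R^4}{n^2s}\Big)^{1/3}\right\}.$$

**Theorem 1.** *For every $\beta\in(0,\infty]$, we have $\mathcal E_1\ge c\,\Delta(s)$. If $s\ge M$, the bagged proximal step gives $\mathcal E_1\le C\,\Delta(s/M)$.*

For nonsmooth losses, the $ns$ pairs of a partition are therefore worth only about $n\sqrt s$ independent pairs. With $n=m$ and four workers, a quarter of all $n^2$ pairs are local. Yet no procedure improves, by more than a constant factor, on the guarantee of SGD with $n^{3/2}$ independent pairs. Smoothness removes this effect only when $\beta R/G$ is at most of order $\sqrt{n/s}$.

We now turn to several partitions.

**Theorem 2.** *For every $\beta\in(0,\infty]$, the following bounds hold.*

*(a) If $T\le N/4$, then $\mathcal E_T\ge GR/(8\sqrt{nsT})$.*

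*(b) If $s\ge M$, then for every $T\ge1$,*
$$\mathcal E_T\le C\,\frac{GR}{\sqrt{ns}}\,(Ms)^{2^{-T-1}}.$$

*(c) If $T\ge2\lceil\log_2\log_2n\rceil$, then $\mathcal E_T\le C\,GR/\sqrt{nsT}$.*

For nonsmooth losses, Theorems 1 and 2 give $\mathcal E_2\le C(M/s)^{1/8}\mathcal E_1$. The first repartition is thus worth a polynomial factor, whereas in estimation it reduces the standard deviation by at most $\sqrt2$. Parts (a) and (c) identify the minimax rate up to constants. Some restriction on $T$ is needed in (a), since $N$ cyclic shifts reveal every pair.

### 3.4 Practical Considerations and the Population Risk

The average in Step 3 can be replaced by an average over $n$ independent relabelings without changing the rates (Appendix B.1). The step then consists of polynomially many strongly convex problems.

The risk $U$ is the final target when each point has its own parameters, as in embedding, synchronization or the scoring of a fixed set of items. There $R$ is of order $\sqrt n$. With $G=1$, the one-partition error is about $s^{-1/4}$, or $s^{-1/3}$ if $\beta=1$. Repartitioning brings it to $(sT)^{-1/2}$.

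When the target is the population risk, disjoint subsamples can supply the fresh randomness, and the variance formula of [1] gives an upper bound for every $T$. Suppose that the two samples are independent and i.i.d., and that $h$ is differentiable in $\theta$. Let $\mathcal L(\theta)=\mathbb E\,h(X,Z;\theta)$ have a minimizer over $\Theta$ within distance $R$ of $\theta_0$. Let $\bar\sigma_1^2,\bar\sigma_2^2,\bar\sigma_0^2$ bound the mean square norms of the three Hoeffding components of $\nabla h(X,Z;\theta)$ on $\Theta$. Put
$$\mathcal V=\frac{\bar\sigma_1^2}n+\frac{\bar\sigma_2^2}m+\frac{\bar\sigma_0^2}{nm}\Big(1+\frac{N-1}T\Big).$$

**Proposition 1.** *Suppose that $2^J$ divides $n/N$ and $s$ for some $J\ge1$ with $2^{2^{J+1}}\ge G^2/\mathcal V$. Then a $T$-partition procedure achieves $\mathbb E\mathcal L(\widehat\theta)-\min_\Theta\mathcal L\le21R\sqrt{\mathcal V}$.*

## 4 Extensions to Stochastic Gradient Descent

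### 4.1 Convergence of SGD with Repartitioning

In the algorithm of [1], each worker samples $B$ local pairs uniformly with replacement at each iteration. The master averages the $NB$ subgradients into $\widehat g$ and updates $\theta\leftarrow\Pi_\Theta(\theta-\gamma\widehat g)$, where $\Pi_\Theta$ is the projection. The data are repartitioned by prop-SWOR after each *epoch* of $\tau$ iterations. We keep this iteration and specify only the step sizes and the averaging.

1. Run $K$ epochs from $\theta_0$ with step size $\eta/\tau$. Let $y_0$ be the average of the updated iterates.
2. For $j=1,\dots,J$, run one epoch from $y_{j-1}$ with step size $\eta_j/\tau$, where $\eta_j=16\eta\,2^{-j}2^{-2^j}$. Let $y_j$ be the average of its updated iterates.

This uses $T=K+J$ partitions and $S=T\tau$ iterations. We consider two tunings, both with $w=v+2b/\sqrt\tau$.

- The *nonsmooth* tuning takes $b=G$ and $\eta=R/(w\sqrt K)$.
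- The *smooth* tuning takes $b=G/\sqrt{NB}$ and $\eta=\min\{R/(w\sqrt K),\ \tau/(4\beta)\}$.

**Theorem 3.** *Let $K,J\ge1$ with $2^{2^J}\ge G/w$. Under the nonsmooth and smooth tunings respectively,*
$$\mathbb EU(y_J)-U^*\le C\Big(\frac{GR}{\sqrt{K\tau}}+\frac{\sigma_0R}{\sqrt{nsK}}\Big),$$
$$\mathbb EU(y_J)-U^*\le C\Big(\frac{\beta R^2}{K\tau}+\frac{GR}{\sqrt{K\tau NB}}+\frac{\sigma_0R}{\sqrt{nsK}}\Big).$$

When $K\ge J$, one may replace $K$ by $T$ and $K\tau$ by $S$. The bounds are then those of centralized SGD [16, Chapter 6], plus the single term $\sigma_0R\sqrt{N/(nmT)}$. As in estimation, only the pairwise component of the variance enters this term. The epochs may be arbitrarily long.

### 4.2 The Final Epochs Are Necessary

Take $\Theta=\mathbb R^q$, as in [1], and use prop-SWOR. We call a method *preset* if its output has the form
$$\widehat\theta=\theta_0-\sum_r\alpha_r\widehat g_r,$$
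where the coefficients $\alpha_r\ge0$, the batch size and the epoch lengths depend only on $(n,m,N,G,R,T)$. The mini-batch subgradient $\widehat g_r$ may be taken at any point determined by the past. This covers every step size schedule, heavy-ball and Nesterov momentum, and every averaging rule fixed in advance.

**Theorem 4.** *Let $\beta=\infty$ and $T\le\log_2\log_2s$. Every preset method with $T$ epochs has worst-case error at least*
$$c\,\frac{GR}{\sqrt{ns}}\,s^{2^{-T-1}}.$$

Suppose that $s\ge n^\delta$ for a fixed $\delta>0$. By Theorem 4, and Theorem 3 with $K=1$ and $\sigma_0=G$, the number of partitions that preset methods need to reach error $O(GR/\sqrt{ns})$ is $\log_2\log_2n\pm O(1)$.

## 5 Future Work

We have not determined the minimax rate over all procedures for $2\le T<2\lceil\log_2\log_2n\rceil$. In that range we have only the bounds (a) and (b) of Theorem 2, and Theorem 4 leaves room for a better procedure that is not preset. We also do not know whether the logarithm in Theorem 1 is needed. Finally, our lower bounds treat points as opaque. It would be useful to know which explicit losses remain hard when workers may exchange compressed descriptions of their points.

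# SUPPLEMENTARY MATERIAL

## A Preliminary Results

The first lemma is the fixed-sample analogue of the variance formula of [1].

**Lemma 1.** *Fix vectors $g_{kl}$ with mean $g$. Under prop-SWOR, their local average $\widetilde g$ has mean $g$, and*
$$\mathbb E\|\widetilde g-g\|^2=\frac{N-1}{(n-1)(m-1)}\cdot\frac1{nm}\sum_{k,l}\|g^0_{kl}\|^2 .$$
*For subgradients at a point of $\Theta$, this is at most $v^2$.*

*Proof.* It suffices to treat scalars. Let $a_i$ and $b_i$ be the centered indicator vectors of the rows and columns of worker $i$. Since the partition is balanced, $\widetilde g-g=\frac N{nm}\sum_ia_i^\top g^0b_i$. The families $(a_i)$ and $(b_i)$ are independent and have mean zero. If $P$ is the centering projection, then
$$\mathbb E\,a_ia_j^\top=\frac n{N(n-1)}\Big(\delta_{ij}-\frac1N\Big)P,$$
and similarly for the $b_i$. The formula follows from $\sum_{i,j}(\delta_{ij}-1/N)^2=N-1$. Finally, $(N-1)/(m-1)\le1/s$ and $1/(n-1)\le2/n$. ∎

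We measure progress with the Moreau envelope
$$U_\eta(y)=\min_{\theta\in\Theta}\Big\{U(\theta)+\frac{\|\theta-y\|^2}{2\eta}\Big\}.$$
It is convex, and it satisfies $U_\eta(\theta_0)\le U^*+R^2/(2\eta)$ and $U\le U_\eta+\eta G^2/2$.

Fix $y$ and $\eta$. Put $p=\operatorname{prox}_{\eta U}(y)$ and $d=(y-p)/\eta$. By optimality of $p$, there are $g_{kl}\in\partial f_{kl}(p)$ whose mean $g$ satisfies
$$\langle g-d,\theta-p\rangle\ge0\qquad(\theta\in\Theta).\tag{1}$$
Define the convex functions
$$D_{kl}(\theta)=f_{kl}(\theta)-f_{kl}(p)-\langle g_{kl},\theta-p\rangle\ge0,\qquad \Psi(\theta)=\langle g-d,\theta-p\rangle+\frac{\|\theta-p\|^2}{2\eta}.$$
If $D$ is the mean of the $D_{kl}$, expanding the square gives
$$U(\theta)+\frac{\|\theta-y\|^2}{2\eta}=U_\eta(y)+D(\theta)+\Psi(\theta).\tag{2}$$

**Lemma 2.** *Let $F=\sum\omega_{kl}f_{kl}$ with $\omega_{kl}\ge0$. Put $\xi=\sum\omega_{kl}g_{kl}-g$ and $\theta=\operatorname{prox}_{\eta F}(y)$. Then*
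$$\|\theta-p\|\le\eta\|\xi\|,\qquad \sum\omega_{kl}D_{kl}(\theta)+\Psi(\theta)\le\frac\eta2\|\xi\|^2 .$$

*Proof.* Compare the values of $F+\|\cdot-y\|^2/(2\eta)$ at its minimizer $\theta$ and at $p$. Strong convexity gives
$$\sum\omega_{kl}D_{kl}(\theta)+\Psi(\theta)+\langle\xi,\theta-p\rangle\le-\frac{\|\theta-p\|^2}{2\eta}.$$
The first claim follows because $\Psi(\theta)\ge\|\theta-p\|^2/(2\eta)$ by (1). The second follows from Young's inequality. ∎

## B Proof of Theorem 1

### B.1 Upper Bound

We first show that random grouping damps the high-order Hoeffding components of any function of the labels.

**Lemma 3.** *Let $\theta:\Lambda^n\to\mathbb R^q$ be a function that does not depend on $W$. For fixed $W$, define*
$$\theta^{k}=\mathbb E\big[\theta(\ell)\mid\ell_k,(W(\ell_j))_{j\ne k}\big],\qquad\theta^{-k}=\mathbb E\big[\theta(\ell)\mid(W(\ell_j))_{j\ne k}\big].$$
*Then, averaging over both $\ell$ and $W$,*
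$$\sum_{k=1}^n\mathbb E\|\theta^k-\theta^{-k}\|^2\le2\,\mathbb E\|\theta-\mathbb E\theta\|^2 .$$

*Proof.* Let $Q_W$ be the orthogonal projection of $L^2(\Lambda)$ onto the centered functions of $W(\alpha)$. Let $W'$ be an independent copy of $W$, with shifts $u'_j$. Identify the ranges of $Q_W$ and $Q_{W'}$ isometrically with the centered functions on $\mathbb Z_N$. Then $Q_WQ_{W'}$ acts as $\varphi\mapsto\frac1M\sum_j\varphi(\cdot-u_j+u'_j)$, so
$$\|Q_WQ_{W'}\|=\max_{1\le r<N}\Big|\frac1M\sum_{j=1}^Me^{2\pi\mathrm ir(u'_j-u_j)/N}\Big|.$$
Given $W$, the summands are independent and centered. Apply Hoeffding's inequality [17] to the real and imaginary parts. The maximum exceeds $1/2$ with probability at most $4Ne^{-M/16}\le1/n$.

Next we use the Cotlar–Stein argument. For orthogonal projections $P_i$, the operator $\sum_iP_i$ has the same norm as the block matrix $(P_iP_{i'})_{i,i'}$. That norm is at most $\max_i\sum_{i'}\|P_iP_{i'}\|$. Applied to the projections $Q_W^{\otimes j}$, this yields
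$$\|\mathbb E\,Q_W^{\otimes j}\|\le\max_W\mathbb E_{W'}\|Q_WQ_{W'}\|^j\le2^{-j}+1/n .$$

Let $\theta=\sum_{A\subseteq\{1,\dots,n\}}\theta_A$ be Hoeffding's decomposition. Then $\theta^k-\theta^{-k}$ is the orthogonal sum, over $A\ni k$, of $\theta_A$ with $Q_W$ applied in each coordinate of $A\setminus\{k\}$. Since these operators are orthogonal projections,
$$\sum_k\mathbb E\|\theta^k-\theta^{-k}\|^2\le\sum_{A\ne\emptyset}|A|\Big(2^{1-|A|}+\frac1n\Big)\mathbb E\|\theta_A\|^2\le2\sum_{A\neq\emptyset}\mathbb E\|\theta_A\|^2 .\qquad∎$$

**Lemma 4.** *Put $V^2=2G^2M/(ns)$. If the load limit is ignored, the output $\widehat\theta$ of the bagged proximal step satisfies*
$$\mathbb EU(\widehat\theta)\le U_\eta(y)+\eta V^2+8\min\Big\{\frac{G\eta V}{\sqrt n},\ \frac{\beta\eta^2V^2}n\Big\}.$$

*Proof.* We apply Lemma 2 to $F_\ell$. Here $\xi=\frac1n\sum_k(Y_k-\bar g_k)$, where $Y_k=\frac Lm\sum_{l\in C_{\ell_k}}g_{kl}$ and $\bar g_k=\frac1m\sum_lg_{kl}$. Given the cells, the summands are independent and centered.

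Given only its size $z$, the set $C_{\ell_k}$ is a uniform subset of the columns. Then $Y_k$ has mean $(Lz/m)\bar g_k$ and variance at most $(L/m)^2zG^2$. Since $\mathbb Ez=m/L$ and $|Lz/m-1|\le L/m\le1$, we get $\mathbb E\|Y_k-\bar g_k\|^2\le2G^2L/m$. Hence $\mathbb E\|\xi\|^2\le V^2$.

Put $D_{k,\alpha}=\frac Lm\sum_{l\in C_\alpha}D_{kl}$. This function is convex, nonnegative, $4G$-Lipschitz and $2\beta$-smooth. Its average over $(k,\alpha)$ is $D$. Lemma 2 gives
$$\mathbb E\|\theta(\ell)-p\|^2\le\eta^2V^2,\qquad\frac1n\sum_k\mathbb ED_{k,\ell_k}(\theta(\ell))+\mathbb E\Psi(\theta(\ell))\le\frac{\eta V^2}2.\tag{3}$$

Condition on the cells and use the notation of Lemma 3. Let $\alpha$ be a further independent uniform label, and let $\theta^{k,\alpha}$ be $\theta^k$ with $\ell_k$ replaced by $\alpha$. By Jensen's inequality,
$$\mathbb ED_{k,\alpha}(\theta^{k,\alpha})=\mathbb ED_{k,\ell_k}(\theta^k)\le\mathbb ED_{k,\ell_k}(\theta(\ell)),\qquad\mathbb E\Psi(\widehat\theta)\le\mathbb E\Psi(\theta(\ell)).\tag{4}$$
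The variable $\widehat\theta-\theta^{-k}$ is a conditional expectation of $\theta^k-\theta^{-k}$, and it is orthogonal to $\theta^{k,\alpha}-\theta^{-k}$. Lemma 3 and (3) therefore give, after averaging over the cells,
$$\frac1n\sum_k\mathbb E\|\widehat\theta-\theta^{k,\alpha}\|^2\le\frac2n\sum_k\mathbb E\|\theta^k-\theta^{-k}\|^2\le\frac{4\eta^2V^2}n.\tag{5}$$

For all $\theta$ and $\theta'$ we have both
$$D_{k,\alpha}(\theta)\le D_{k,\alpha}(\theta')+4G\|\theta-\theta'\|\quad\text{and}\quad D_{k,\alpha}(\theta)\le2D_{k,\alpha}(\theta')+2\beta\|\theta-\theta'\|^2 .$$
The second inequality uses $\|\nabla D_{k,\alpha}\|^2\le4\beta D_{k,\alpha}$, which holds for any nonnegative $2\beta$-smooth function. Take $\theta=\widehat\theta$ and $\theta'=\theta^{k,\alpha}$, and average over $k$ and $\alpha$. The left sides become $D(\widehat\theta)$. Since $\Psi\ge0$ on $\Theta$, the claim follows from (2)–(5). ∎

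Each worker receives at most $s+M\le2s$ columns. Its number of rows is binomial with mean $n/N\ge M$. By Chernoff's bound, the load limit fails with probability at most $Ne^{-M/3}\le n^{-5}$. Returning $\theta_0$ in that event adds at most $GRn^{-5}$ to the error.

Averaging $n$ random relabelings instead of all of them adds a conditionally centered perturbation of mean square at most $\eta^2V^2/n$. This only changes the constant 8 in Lemma 4 to 9.

Now take $y=\theta_0$. Let $\eta=\min\{R/V,\eta'\}$, where $\eta'$ is either $R(\sqrt n/(GV))^{1/2}$ or $(nR^2/(\beta V^2))^{1/3}$. With the better choice, the error is at most
$$C\Big(RV+\min\Big\{R\big(GV/\sqrt n\big)^{1/2},\ \big(\beta R^4V^2/n\big)^{1/3}\Big\}\Big),$$
which is at most a constant times $\Delta(s/M)$.

### B.2 Lower Bound

Theorem 2(a), proved independently in Appendix C, gives the first term of $\Delta(s)$. For the second, put
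$$r=\frac R{\sqrt{2n}},\qquad\mu=10^{-4}\min\Big\{s^{-1/4},\ \Big(\frac{r\beta}{Gs}\Big)^{1/3}\Big\}.$$
It suffices to prove $\mathcal E_1\ge cG\mu r$. If $\mu^2s<1$, this again follows from Theorem 2(a). So assume $\mu^2s\ge1$.

**The instance.** Write $\theta=(x_1,\dots,x_n,z_1,\dots,z_m)\in\mathbb C^{n+m}$. Let $\Theta$ be the product of the discs of radius $r$, and let $\theta_0=0$.

Let $H$ be the Huber function with threshold $\lambda=G/\beta$. It equals $|\zeta|^2/(2\lambda)$ for $|\zeta|<\lambda$ and $|\zeta|-\lambda/2$ otherwise. In particular, $H(\zeta)\ge\frac12\min\{|\zeta|,|\zeta|^2/\lambda\}$.

Draw independent points $a_k,b_l,e_l$ of the unit circle. The $a_k$ and $b_l$ are uniform, and $e_l$ has density proportional to $\exp(\mu\operatorname{Re}e_l)$. The mean of $e_l$ is the Bessel ratio $I_1(\mu)/I_0(\mu)$, which lies in $[\mu/3,\mu/2]$ by the power series of $I_0$ and $I_1$. Define
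$$f_{kl}(\theta)=\frac G4\Big[H(\bar a_kx_k-\bar b_lz_l)-\operatorname{Re}(\bar e_l\bar a_kx_k)\Big].$$
These losses are convex, $G$-Lipschitz and $\beta$-smooth. The choice $x_k=ra_k$, $z_l=rb_l$ shows that
$$\mathbb EU^*\le-\frac G4\cdot\frac{\mu r}3.\tag{6}$$

**What the procedure knows.** Condition on its internal randomness, which fixes the partition. Draw an independent uniform phase $\omega_i$ for each worker. For the rows and columns of worker $i$, reveal
$$a'_k=\omega_ia_k,\qquad b'_l=\omega_ib_l,\qquad e'_l=\bar\omega_ie_l .$$
The loss $f_{kl}$ depends only on $a_k\bar b_l$ and $a_ke_l$. The revealed data therefore determine every local loss, and hence the output $(x,z)$.

Given the revealed data, the $\omega_i$ are independent. The density of $\omega_i$ is proportional to $\exp(\mu\operatorname{Re}(\omega_i\sum_le'_l))$, where the sum runs over the columns of worker $i$. Put $\kappa_i=\mu|\sum_le'_l|=\mu|\sum_le_l|$. Restricting the integral to $|\varphi|\le(1+\kappa)^{-1/2}$ shows that
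$$\int_{-\pi}^\pi e^{\kappa(\cos\varphi-1)}\,d\varphi\ge(1+\kappa)^{-1/2}.$$
So the density of $\omega_i$ with respect to arc length is at most $\sqrt{1+\kappa_i}$.

A worker holds at most $2s$ columns, so $\mathbb E\kappa_i^2\le\mu^2(\mu^2s^2+2s)\le3\mu^4s^2$. Call worker $i$ *good* if $\kappa_i\le200\mu^2s$. This fails with probability at most $10^{-4}$. On a good worker the density is at most $15\mu\sqrt s$. Put $\delta=1/(200\mu\sqrt s)$. A disc of radius $\delta$ meets the unit circle in an arc of length at most $2\pi\delta$, so it contains $\omega_i$ with conditional probability at most $1/2$.

**The cost of disagreement.** Fix a row $k$, held by worker $i$. Let $p_k$ be the probability that $i$ is good and $|x_k|>r/100$. At least $m-2s\ge m/2$ columns lie on other workers. For such a column $l$, the value $\bar b_lz_l$ is conditionally independent of $\omega_i$, whereas $\bar a_kx_k=\omega_i\overline{a'_k}x_k$. On the event defining $p_k$, these two values differ by at least $\delta r/100$ with conditional probability at least $1/2$. Our choice of $\mu$ ensures that $H(\delta r/100)\ge100\mu r$. Hence
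$$\frac1m\sum_l\mathbb EH(\bar a_kx_k-\bar b_lz_l)\ge25\mu r\,p_k .$$

**The gain from the linear term.** We have $\mathbb E|\frac1m\sum_le_l|^2\le\mu^2/4+1/m\le\mu^2$ and $\mathbb E|x_k|^2\le r^2(2\cdot10^{-4}+p_k)$. By the Cauchy–Schwarz inequality,
$$\frac1m\sum_l\mathbb E\operatorname{Re}(\bar e_l\bar a_kx_k)\le\mu r\,(0.02+\sqrt{p_k}).$$

Since $25p-\sqrt p\ge-0.01$ for all $p\ge0$, averaging over $k$ gives $\mathbb EU(\widehat\theta)\ge-0.03\,G\mu r/4$. Together with (6), this yields $\mathcal E_1\ge G\mu r/14$. ∎

## C Proof of Theorem 2

**(a)** Put $q=4nsT\le nm$, $\Theta=[-R/\sqrt q,R/\sqrt q]^q$ and $\theta_0=0$. Assign a coordinate $j(k,l)$ to each pair so that every coordinate receives at least $\lfloor nm/q\rfloor\ge nm/(2q)$ pairs. Let $f_{kl}(\theta)=G\epsilon_{j(k,l)}\theta_{j(k,l)}$, where the $\epsilon_j$ are independent uniform signs.

A procedure sees at most $2nsT=q/2$ pairs. Thus at least $q/2$ signs remain unseen, and they are uniform given its observations. Each contributes at least $\frac1{2q}\cdot\frac{GR}{\sqrt q}$ to the expected error, and the other coordinates contribute nonnegative amounts. The total is at least $GR/(4\sqrt q)$.

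**(b)** Take $\sigma_0=G$, so that $V^2=Mv^2$. For $t<T$, Lemmas 1 and 2 show that $y_t$ is within $\eta_tv$ of $\operatorname{prox}_{\eta_tU}(y_{t-1})$ in root mean square. Using the latter point in the definition of the envelope gives
$$\mathbb EU_{\eta_{t+1}}(y_t)\le\mathbb EU_{\eta_t}(y_{t-1})+\frac{\eta_t^2v^2}{2\eta_{t+1}}.\tag{7}$$
Put $\kappa=\sqrt{Ms}$. Since $M\le s$, Lemma 4 bounds the cost of the last round by $7\kappa\eta_Tv^2$. The error is therefore at most
$$\frac{R^2}{2\eta_1}+\sum_{t<T}\frac{\eta_t^2v^2}{2\eta_{t+1}}+7\kappa\eta_Tv^2+GRn^{-5}.$$
Set $A=\kappa^{2^{-T}}$ and $\eta_t=(R/v)\,2^{-t}A^{1-2^t}$. The first three terms add up to
$$RvA\Big(1+\sum_{t<T}2^{-t}+7\cdot2^{-T}\Big)\le6RvA .$$

**(c)** Apply Theorem 3, proved in Appendix E, with the nonsmooth tuning. Take $\sigma_0=G$, $\tau=ns$, $J=\lceil\log_2\log_2n\rceil$ and $K=T-J\ge T/2$. Its hypothesis holds because $G/w\le\sqrt{ns}\le n$. ∎

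## D Proof of Proposition 1

For $j=1,\dots,J$, reserve disjoint subsamples of $2^{-j}n$ rows and $2^{-j}m$ columns. In each of the $T$ rounds, distribute each subsample by an independent prop-SWOR. Let $F_j$ be the average of the local losses of subsample $j$ over all rounds.

The $F_j$ are independent convex functions. Theorem 2 of [1] states that the repartitioned estimator is unbiased, with variance given by the expression defining $\mathcal V$. Applied to each coordinate of the gradient, it shows that $\mathbb E\|\nabla F_j(\theta)-\nabla\mathcal L(\theta)\|^2\le4^j\mathcal V$ at every fixed $\theta$.

Set $\eta=R/\sqrt{\mathcal V}$, $\eta_j=\eta\,8^{-j}2^{-2^j}$, $y_0=\theta_0$ and $y_j=\operatorname{prox}_{\eta_jF_j}(y_{j-1})$. For $p=\operatorname{prox}_{\eta_j\mathcal L}(y_{j-1})$, the argument of Lemma 2 gives $\|y_j-p\|\le\eta_j\|\nabla F_j(p)-\nabla\mathcal L(p)\|$. So (7) holds for the envelopes of $\mathcal L$, with $4^j\mathcal V$ in place of $v^2$. The excess risk of $y_J$ is at most
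$$\frac{R^2}{2\eta_1}+\sum_{j\le J}\frac{4^j\mathcal V\eta_j^2}{2\eta_{j+1}}+\frac{\eta_{J+1}G^2}2\le\frac{16R^2}\eta+4\eta\mathcal V+\eta\mathcal V=21R\sqrt{\mathcal V}.\qquad∎$$

## E Proof of Theorem 3

### E.1 One Epoch

Condition on the past and consider an epoch with local risk $F=U^t$ and step size $\gamma=\rho/\tau$. Let $\vartheta_0,\dots,\vartheta_\tau$ be its iterates. Let $\vartheta_r^\circ$ be the iterates of projected subgradient descent on $U$, with the same start and step size. They do not depend on the current partition. Under the smooth tuning, $\gamma\le1/(2\beta)$ in every epoch.

**Descent.** For any fixed $u\in\Theta$,
$$\mathbb E[F(\vartheta_{r+1})-F(u)]\le\frac{\mathbb E\|\vartheta_r-u\|^2-\mathbb E\|\vartheta_{r+1}-u\|^2}{2\gamma}+\frac{\rho w^2}2.\tag{8}$$
In the nonsmooth case, the usual subgradient inequality bounds $F(\vartheta_r)-F(u)$ with remainder $\gamma G^2/2$, and $F(\vartheta_{r+1})\le F(\vartheta_r)+\gamma G^2$.

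In the smooth case, put $\zeta=\widehat g-\nabla F(\vartheta_r)$. It is conditionally centered, with $\mathbb E\|\zeta\|^2\le b^2$. Smoothness, convexity and the projection inequality give the remainder
$$-\langle\zeta,\vartheta_{r+1}-u\rangle-\frac{\|\vartheta_{r+1}-\vartheta_r\|^2}{4\gamma},$$
whose mean is at most $\gamma b^2$. In both cases the expected remainder is at most $2\gamma b^2\le\rho w^2/2$. Inequality (8) also holds for $U$ and the iterates $\vartheta_r^\circ$.

**Distance.** Let $g_r^\circ$ be the subgradient of $U$ used at $\vartheta_r^\circ$. It is an average of subgradients of the $f_{kl}$. Let $\widetilde g_r\in\partial F(\vartheta_r^\circ)$ be the local average of these same subgradients. Put $e_r=\vartheta_r-\vartheta^\circ_r$ and $\delta_r^2=\mathbb E\|e_r\|^2$. Projections are nonexpansive, so
$$\|e_{r+1}\|\le\|e_r-\gamma(\widehat g-\widetilde g_r)\|+\gamma\|\widetilde g_r-g_r^\circ\|.$$
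The first term has mean square at most $\delta_r^2+4\gamma^2b^2$. In the nonsmooth case this follows from the monotonicity of $\partial F$. In the smooth case it follows because $\theta\mapsto\theta-\gamma\nabla F(\theta)$ is nonexpansive. Lemma 1 then gives $\delta_{r+1}\le(\delta_r^2+4\gamma^2b^2)^{1/2}+\gamma v$. By induction,
$$\delta_r\le2\gamma b\sqrt r+\gamma vr\le\rho w.\tag{9}$$

**The local risk controls the envelope.** Put $p=\operatorname{prox}_{\rho U}(\vartheta_r^\circ)$ and $d=(\vartheta_r^\circ-p)/\rho$. Let $\xi$ be the error of the local average of the subgradients in (1). It has mean zero and mean square at most $v^2$. By convexity and (1),
$$F(\vartheta_r)\ge F(p)+\langle d+\xi,\ \rho d+e_r\rangle .$$
Both $p$ and $d$ are independent of the partition. Taking expectations and using (9),
$$\mathbb EF(\vartheta_r)\ge U(p)+\frac\rho2\|d\|^2-\frac{\delta_r^2}{2\rho}-v\delta_r\ge U_\rho(\vartheta_r^\circ)-\frac32\rho w^2 .$$
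Moreover, $U_{2\rho}(\vartheta_r)\le U_\rho(\vartheta_r^\circ)+\|e_r\|^2/(2\rho)$. Hence
$$\mathbb EU_{2\rho}(\vartheta_r)\le\mathbb EF(\vartheta_r)+2\rho w^2.\tag{10}$$

### E.2 The Two Phases

In the first $K$ epochs we have $\rho=\eta$. Sum (8) with $u=\theta^*$, noting that $\mathbb EF(\theta^*)=U^*$. By (10) and the convexity of $U_{2\eta}$,
$$\mathbb EU_{2\eta}(y_0)\le U^*+\frac{R^2}{2\eta K}+\frac52\eta w^2 .$$

In the $j$-th final epoch, let $y^\circ$ be the average of $\vartheta_1^\circ,\dots,\vartheta^\circ_\tau$. Inequality (8) for $U$ gives $U(y^\circ)\le U_{\eta_j}(y_{j-1})+\eta_jw^2/2$. By (9), $\mathbb E\|y_j-y^\circ\|^2\le\eta_j^2w^2$. Therefore
$$\mathbb EU_{\eta_{j+1}}(y_j)\le\mathbb EU_{\eta_j}(y_{j-1})+\frac{w^2}2\Big(\eta_j+\frac{\eta_j^2}{\eta_{j+1}}\Big).$$
We have $\eta_1=2\eta$, $\sum_j\eta_j\le4\eta$ and $\sum_j\eta_j^2/\eta_{j+1}\le32\eta$. The condition on $J$ gives $\eta_{J+1}G^2/2\le2\eta w^2$. Since $U\le U_{\eta_{J+1}}+\eta_{J+1}G^2/2$, we conclude that
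$$\mathbb EU(y_J)-U^*\le\frac{R^2}{2\eta K}+23\eta w^2 .$$
Substituting either tuning proves the theorem. ∎

## F Proof of Theorem 4

Take $\theta_0=0$, and let $\varepsilon$ be the worst-case error of the method. Let $\eta_t$ be the sum of the coefficients $\alpha_r$ in epoch $t$. Put $\Gamma_t=\eta_t+\dots+\eta_T$, $\Gamma_{T+1}=0$ and $v_0=G/\sqrt{ns}$.

**The total step must be large.** In dimension one, let every loss be $a|\theta-R|$, with $a=\min\{G,R/(2\Gamma_1)\}$. Then $|\widehat\theta|\le R/2$, so $\varepsilon\ge aR/2$. If $a=G$, the theorem follows. We may thus assume
$$\varepsilon\ge R^2/(4\Gamma_1).\tag{11}$$

**Each epoch creates disagreement.** Fix $e\in\{-1,0,1\}^m$ with $\lfloor m/2\rfloor$ entries of each sign. For $\theta=(x,z)\in\mathbb R^{n+m}$ and $0<a\le G/8$, let
$$f_{kl}(\theta)=\frac G2e_lx_k+a|x_k-z_l|.$$
Then $U(\theta)=\frac a{nm}\sum_{k,l}|x_k-z_l|$, which is minimized at $0$.

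Fix $t$. Let $i(k)$ and $i(l)$ be the workers of row $k$ and column $l$ in round $t$. Let $\bar e_i$ be the mean of $e$ over the columns of worker $i$, and put $\chi=\mathbb E|\bar e_i|$.

The variance formula for sampling without replacement gives $\mathbb E\bar e_i^2\ge1/(3s)$. Expectations of convex functions of a sample sum are no larger without replacement than with it [17, Theorem 4], so $\mathbb E\bar e_i^4\le3/s^2$. By Hölder's inequality,
$$\chi\ge\frac{(\mathbb E\bar e_i^2)^{3/2}}{(\mathbb E\bar e_i^4)^{1/2}}\ge\frac1{9\sqrt s}.$$

Put $\varphi_i=\operatorname{sign}\bar e_i-\frac1N\sum_j\operatorname{sign}\bar e_j$ and $\nu_l=\mathbb E\varphi_{i(l)}$. By symmetry, the vector $(\nu_l)$ is a multiple of $e$. Since $\sum_i\bar e_i=0$, we have $\sum_le_l\nu_l=m\chi$. Thus $|\nu_l|\le2\chi\le2$.

Let $\psi$ be the vector with entry $\varphi_{i(k)}$ at $x_k$ and entry $\varphi_{i(l)}-\nu_l$ at $z_l$. It has mean zero. Its row entries sum to zero and are bounded by 2. Its column entries sum to zero and are bounded by 4. Consequently,
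$$|\langle\psi,\theta\rangle|\le\frac{2n+4m}{nm}\sum_{k,l}|x_k-z_l|\le\frac{6n}aU(\theta).$$

We now bound $\mathbb E\langle\psi,\widehat g_r\rangle$.

- Before epoch $t$ it is zero, by independence.
- During epoch $t$, every sampled pair has $i(k)=i(l)$. The linear part contributes $G\chi/2$ and the absolute value contributes at least $-2a\chi$. The total is at least $G\chi/4$.
- After epoch $t$, every sampled pair is uniform and independent of $\psi$. The linear part contributes zero and the absolute value contributes at least $-4a$.

Summing with the weights $\alpha_r$ gives
$$\varepsilon\ge\frac a{6n}\Big(\frac{G\chi\eta_t}4-4a\Gamma_{t+1}\Big).$$
If $\eta_t>0$, choose $a=\min\{G/8,\ G\chi\eta_t/(32\Gamma_{t+1})\}$. For a universal constant $C_0$, we obtain
$$\eta_t\le\max\Big\{\frac{C_0\varepsilon}{v_0^2\sqrt s},\ \frac{\sqrt{C_0\varepsilon\Gamma_{t+1}}}{v_0}\Big\}.$$
This also holds when $\eta_t=0$.

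**The recursion.** Put $\rho_t=\Gamma_tv_0^2/(C_0\varepsilon)$. Then $\rho_{T+1}=0$ and
$$\rho_t\le\rho_{t+1}+\max\{s^{-1/2},\sqrt{\rho_{t+1}}\}.$$
Let $\bar\rho_t=4s^{-2^{t-T-1}}$. Since $s\ge2^{2^T}$, we have $s^{-1}\le\bar\rho_t\le1$ for $2\le t\le T$. Also $\rho_T\le\bar\rho_T$. By backward induction, $\rho_t\le2\sqrt{\bar\rho_{t+1}}=\bar\rho_t$ for all $t<T$.

In particular, $\Gamma_1\le4C_0\varepsilon\,s^{-2^{-T}}/v_0^2$. Combined with (11), this gives
$$\varepsilon^2\ge\frac{R^2v_0^2}{16C_0}\,s^{2^{-T}},$$
which is the claimed bound. ∎
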